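# Singular values of deep products of diluted random matrices: a limit law at every subexponential depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Wishart matrix $X_1\cdots X_M(X_1\cdots X_M)^T$ when the number $M$ of factors grows with their size $N$. The factors are square, and their entries are independent and non-zero with probability $d/N$, for fixed $d$. The non-zero entries may have any fixed real law with finite second and logarithmic moments, so adjacency matrices and random signs are included. For $d>1$ and $M,N\to\infty$, we prove that the empirical law of the finite-time Lyapunov exponents converges to the law given by the cavity method if and only if $\log M=o(N)$. Up to taking logarithms, this law is the radial part of the Brown measure of one factor. In the same range the weight of the Dirac delta at zero converges to a constant that is smaller than one and depends only on $d$. At every exponential depth the weight is strictly larger.

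## 1. Introduction

A product of $M$ independent $N\times N$ random matrices has two classical limits. For fixed $N$ it has Lyapunov exponents, and for fixed $M$ it has a limiting spectral density. Whether the two descriptions agree is an old question [1]. For dense factors the common answer is the triangle law [2–5]. When $M$ and $N$ grow together, limit laws are known for Gaussian factors [6], for unitarily invariant factors [7], and for centred independent entries with a bounded density and finite fourth moment [8].

Dupic and Pérez Castillo [9] posed the problem of the spectral density for diluted factors, which have a bounded mean number of non-zero entries per row. They derived cavity equations for fixed $M$ and solved them in the dense limit. There they observed that the narrowest layer determines the Dirac delta at zero. Earlier, Cook and Derrida [10] had studied the largest exponent of a sparse product through directed polymers.

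We know of no result on the bulk of the spectrum of a diluted product when $M$ grows with $N$. There are three obstacles. The underlying graph stops looking like a tree at depth of order $\log N$. Every factor has a kernel of dimension proportional to $N$, and for fixed $N$ the product is eventually zero. Finally, discrete entries allow exact cancellations.

We show that, for square factors with independent entries and under the moment conditions (1) below, the cavity prediction for the Lyapunov spectrum survives at all depths $M=e^{o(N)}$. For mean degree $d>1$ it fails at every exponential depth. The limit is the radial part of the Brown measure of one factor. For the iterated limit, with $N\to\infty$ first, this identification is an analogue of a theorem of Haagerup and Schultz on bounded operators [11]. The main new results are the simultaneous limit and its exact range.

The proof repeatedly glues two overlapping products. This scheme recalls the avalanche principle [12], but no gap between singular values is available. We replace the gap by sprinkling, as in percolation theory: if a product loses volume which its two halves retain, then a few extra random edges restore it.

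Section 2 gives the model and the theorem. Section 3 constructs the limit law from the cavity equations. Section 4 proves the gluing estimate, and section 5 deduces the theorem. Section 6 lists open questions. Three computations are placed in appendices.

## 2. Spectral density as a problem of volumes

Fix $d>0$ and a real random variable $w$ with
$$\mathbb Ew^2<\infty,\qquad \mathbb E\,\big|\log|w|\big|<\infty. \tag{1}$$
Let $X_1,X_2,\dots$ be $N\times N$ matrices whose entries are all independent. Each entry is a copy of $w$ with probability $d/N$, and is zero otherwise. We regard the non-zero entries of $X_t$ as weighted edges from layer $t-1$ to layer $t$ of a multipartite graph.

Put $P_M=X_1\cdots X_M$, and write $P_I$ for the product over an interval $I$. With singular values $\sigma_1\ge\dots\ge\sigma_N$, define
$$\nu_{N,M}=\frac1N\sum_{i=1}^N\delta_{\sigma_i(P_M)^{1/M}} .$$
This is the spectral density of $P_MP_M^T$ after taking $2M$-th roots. The logarithms of its atoms are the finite-time Lyapunov exponents.

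As we recall below, $\nu_{N,M}$ has a limit $\nu_M$ for fixed $M$. The singular value law of $X_1-z$ also has a limit $\mu_r$, which depends only on $r=|z|$. The *Brown measure of one factor* is the probability measure $\mu$ on $\mathbb C$ with $\int\log|z-\zeta|\,d\mu(\zeta)=\int\log s\,d\mu_{|z|}(s)$.

For $r,\eta>0$ the cavity equation is
$$g\overset{\rm law}{=}\frac{V}{UV+r^2},\qquad U,V\ \text{independent copies of }\ \eta+\sum_{i=1}^k w_i^2g_i . \tag{2}$$
Here $k$ is Poisson$(d)$, the $w_i$ and $g_i$ are copies of $w$ and $g$, and all are independent. There is exactly one solution supported in $[0,1/\eta]$ (appendix A).

**Theorem 1.** *Assume (1). As $M\to\infty$, $\nu_M$ converges weakly to a probability measure $\nu$ on $[0,\infty)$. Put $\kappa=1-\nu(\{0\})$.*

**(a) [The limit law]** *For every $\varepsilon>0$ there are $c>0$ and $L$ such that, for large $N$, with probability at least $1-e^{-cN}$,*
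$$\operatorname{dist}(\nu_{N,M},\nu)\le\varepsilon\quad\text{and}\quad\Big|\frac{\operatorname{rank}P_M}N-\kappa\Big|\le\varepsilon\qquad\text{for all }L\le M\le e^{cN}.$$
*Here $\operatorname{dist}$ is the Lévy distance.*

**(b) [Its form]** *The measure $\nu$ is the law of $|z|$ under the Brown measure of one factor. If $r>0$ is not an atom of $\nu$, then*
$$\nu([0,r])=\lim_{\eta\downarrow0}\mathbb E\,\frac{r^2}{UV+r^2}. \tag{3}$$

**(c) [The Dirac delta and exponential depth]** *The number $\kappa=\kappa(d)$ does not depend on the law of $w$, and is positive exactly when $d>1$. If $d>1$ and $s>0$, there is $\varepsilon>0$ such that, with probability tending to one, $\operatorname{rank}P_M\le(\kappa-\varepsilon)N$ for all $M\ge e^{sN}$.*

*In particular, for $d>1$ and $M=M(N)\to\infty$, we have $\nu_{N,M}\to\nu$ in probability if and only if $\log M=o(N)$.*

The last assertion follows from (a), (c) and the portmanteau theorem for the closed set $\{0\}$. For $w=1$, Sah, Sahasrabudhe and Sawhney proved that the eigenvalue law of $X_1$ converges to the Brown measure [13] (see also [14]). In that case $\nu$ is also the limiting law of the moduli of the eigenvalues of a single factor.

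**Volumes.** We work with
$$F_j(A)=\sum_{i\le j}\log\sigma_i(A)\in[-\infty,\infty),\qquad \Phi(A)=\sum_i\log(1+\sigma_i(A))=\max_{\|Z\|\le1}\log|\det(1+ZA)| .$$
The sequence $F_j$ is concave, with $F_0=0$. The function $\Phi$ is plurisubharmonic. The inequalities of Horn and Rotfel'd [15] give
$$F_j(AB)\le F_j(A)+F_j(B),\qquad \max\{\Phi(AB),\Phi(A+B)\}\le\Phi(A)+\Phi(B). \tag{4}$$
If $\operatorname{rank}(A-B)\le s$, then $\sigma_i(A)\ge\sigma_{i+s}(B)$. Hence, for $j+s\le N$,
$$F_j(A)+F_s(B)\ge F_{j+s}(B). \tag{5}$$

Put $\psi_M(\gamma)=\Phi(e^{-\gamma M}P_M)/(NM)$. It exceeds the convex function
$$\max_j\frac{F_j(P_M)-j\gamma M}{NM}=\int(\log x-\gamma)_+\,d\nu_{N,M}(x) \tag{6}$$
by an amount between $0$ and $(\log2)/M$. The right derivative of (6) is $-\nu_{N,M}((e^\gamma,\infty))$. Pointwise convergence of these functions to that of a probability measure therefore implies weak convergence.

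**Thinned ensembles.** Fix an interval $\mathcal J=\pm[w_0,1.1w_0]$ with $w_0>0$ and $\mathbb P(w\in\mathcal J)>0$. Let $\mathcal C(\alpha)$ be the class of ensembles obtained as follows: each entry of $X_t$ that lies in $\mathcal J$ is erased independently, with some probability $\alpha_t\le\alpha$. By (4), $\Phi(\tau P_m)\le\sum_x\log(1+\tau^{1/m}|x|)$, where $x$ runs over the entries of the factors. So in all these ensembles
$$\mathbb E\,e^{\Phi(\tau P_m)}\le\exp\big(mNd\,\tau^{1/m}\,\mathbb E|w|\big). \tag{7}$$

**Fixed depth.** We use the following standard facts (compare [16]). For fixed $m$ and convergent $\alpha_t$, the multipartite graph converges locally to a layered Poisson tree. The graph of $X_1$ converges to the directed Poisson tree.

Delete the edges that have weight above $T$ in modulus or meet a vertex of degree above $T$. This changes $P_m$ and $X_1-z$ by expected rank $o_T(1)N$, and afterwards all moments are averages of bounded local observables. Thus the mean singular value laws converge, and the limits depend only on the tree. They do not change if the entries are multiplied by independent phases, since on a tree a diagonal unitary conjugation removes the phases.

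Resampling one row of one factor changes $P_m$ by rank one. For $\tau<1$, the sum $\sum_i\min\{\log(1+\sigma_i),\log(1/\tau)\}$ then changes by at most $\log(1/\tau)$. This sum differs from $\Phi(P_m)$ by at most $\Phi(\tau P_m)$. By (7) and the bounded differences inequality, $\varphi_m(\gamma)=\lim_N\mathbb E\psi_m(\gamma)$ exists, and
$$\mathbb P\big(|\psi_m(\gamma)-\mathbb E\psi_m(\gamma)|>\varepsilon\big)\le e^{-cN} \tag{8}$$
for large $N$. Here $c=c(m,\gamma,\varepsilon)>0$ is uniform over the thinned ensembles. We reserve the notation $\varphi_m$ for the original ensemble.

## 3. Cavity method and deep limit

By (4), $m\varphi_m$ is subadditive, so $\varphi=\lim\varphi_m=\inf\varphi_m$ exists. It is convex with slopes in $[-1,0]$, and (7) gives $0\le\varphi(\gamma)\le d\,\mathbb E|w|\,e^{-\gamma}$. Hence there is a probability measure $\nu$ on $[0,\infty)$ with
$$\varphi(\gamma)=\int(\log x-\gamma)_+\,d\nu(x),\qquad \nu_m\to\nu,\qquad \kappa=\lim_{\gamma\to-\infty}\frac{\varphi(\gamma)}{|\gamma|}. \tag{9}$$
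We identify $\nu$ through a formula of Thouless type.

**Lemma 2 [The logarithmic potential].** *For $r>0$, $\int\log s\,d\mu_r(s)=\log r+\varphi(\log r)$.*

*Proof.* After rescaling $w$ we may take $r=1$. Consider the layers $0,\dots,qL-1$. Let $\mathcal X$ be the block matrix with $X_t$ in position $(t-1,t)$, and put $B=1-\mathcal X$. Since $\det B=1$, we have $\sum_i\log(\eta+\sigma_i(B))=\Phi(\eta B^{-1})$. Away from the end layers the layered tree is the directed Poisson tree, and second moments are bounded. Therefore
$$\lim_{q\to\infty}\lim_{N\to\infty}\frac{\mathbb E\,\Phi(\eta B^{-1})}{NqL}=\int\log(\eta+s)\,d\mu_1(s).$$

The block $(t,t')$ of $B^{-1}$ is $X_{t+1}\cdots X_{t'}$ for $t\le t'$. Its restriction to the layers divisible by $L$ is $\hat B^{-1}$, where $\hat B$ is built like $B$ from $q-1$ independent copies of $P_L$. By (4), $\Phi(\hat B^{-1})=\Phi(\hat B)$ differs from the sum of $\Phi$ over these copies by at most $Nq\log2$.

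For $\eta<1$, passing to this submatrix gives
$$\Phi(\eta B^{-1})\ge\Phi(\hat B^{-1})-Nq\log(1/\eta).$$
For an upper bound, cut each block of $B^{-1}$ at its first and last layer divisible by $L$, if there is one. This gives $B^{-1}=Q_0+Q_1\hat B^{-1}Q_2$. Each $Q_i$ has $O_L(q)$ non-zero blocks, and these are products of fewer than $L$ factors. By (4),
$$\Phi(\eta B^{-1})\le\Phi(\hat B^{-1})+\Phi(\eta Q_0)+\Phi(\sqrt\eta\,Q_1)+\Phi(\sqrt\eta\,Q_2).$$
Using (7), we obtain
$$\varphi_L(0)-\frac{\log(2/\eta)}L\le\int\log(\eta+s)\,d\mu_1(s)\le\varphi_L(0)+\frac{\log2}L+o_\eta(1).$$
On the left let $L\to\infty$ and then $\eta\to0$. On the right take the limits in the opposite order. ∎

The right side in Lemma 2 equals $\int\log\max(r,x)\,d\nu(x)$. This is the potential of the rotation invariant measure with radial law $\nu$, which proves the first assertion of (b).

We next recall the cavity computation, which goes back to [17] and is carried out for $w=1$ in [14]. Put
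$$\mathcal H=\begin{pmatrix}\eta&X_1-r\\-(X_1-r)^T&\eta\end{pmatrix},\qquad \mathcal L_\eta=\lim_N\frac{\mathbb E\log\det\mathcal H}{2N}=\frac12\int\log(\eta^2+s^2)\,d\mu_r(s).$$
We have $\|\mathcal H^{-1}\|\le1/\eta$. By exchangeability, the entries of $\mathcal H^{-1}$ between distinct vertices tend to zero. The truncation of section 2 changes $\mathcal H^{-1}$ by small rank, and the truncated inverse is uniformly approximated by polynomials. Hence diagonal entries at distinct vertices converge to independent copies of a variable $g$. By transposition, its law is the same in both diagonal blocks.

When a vertex is added, the Schur complement tends in law to $\left(\begin{smallmatrix}U&-r\\ r&V\end{smallmatrix}\right)$. This gives (2), and shows that $\det\mathcal H$ is multiplied by $UV+r^2$. When an edge is added, $\det\mathcal H$ is multiplied in the limit by $1+w^2gg'$, with $g'$ an independent copy of $g$. For fixed $\eta$ the logarithms of these ratios are uniformly integrable. Differentiating in $r$ and in $d$, we get
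$$r\,\partial_r\mathcal L_\eta=\mathbb E\frac{r^2}{UV+r^2},\qquad 2\,\partial_d\mathcal L_\eta=\mathbb E\log(1+w^2gg'). \tag{10}$$

As a radial subharmonic function of $z$, $\mathcal L_\eta$ is convex in $\log r$. It decreases to $\log r+\varphi(\log r)$ as $\eta\downarrow0$. Its derivatives therefore converge where the limit is differentiable. This is (3), and (b) is proved.

Sprinkling changes the mean degree, so we must exclude a jump of $\varphi$ as a function of $d$.

**Lemma 3 [Continuity in the degree].** *For $d,d'$ in a compact subset of $(1,\infty)$,*
$$|\varphi_d(\gamma)-\varphi_{d'}(\gamma)|\le C(1+|\gamma|)\,|d-d'|,$$
*where the subscripts denote the mean degree. In particular, by (9), $\kappa$ is locally Lipschitz on $(1,\infty)$.*

The proof is in appendix A.

**Lemma 4 [The initial scale].** *Let $d>1$, $\gamma\in\mathbb R$ and $\varepsilon>0$. There are $\alpha>0$ and $L_0$ with the following property. For each $m\ge L_0$ there is $c>0$ such that, for large $N$ and in every ensemble of $\mathcal C(\alpha)$,*
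$$\mathbb P\big(|\psi_m(\gamma)-\varphi(\gamma)|>\varepsilon\big)\le e^{-cN}.$$

*Proof.* Pass to a subsequence along which the $\alpha_t$ converge. To compute $\lim_N\mathbb E\psi_m$ we may give the entries independent uniform phases. By subharmonicity, erasing an entry can then only decrease the mean of $\Phi$. So the limit lies between the values of $\varphi_m(\gamma)$ at degrees $(1-\alpha)d$ and $d$. For small $\alpha$, the first value is at least $\varphi(\gamma)-\varepsilon/3$, by $\varphi_m\ge\varphi$ and Lemma 3. For large $m$, the second is at most $\varphi(\gamma)+\varepsilon/3$. Now use (8). ∎

## 4. Gluing two overlapping products

Fix an integer $0\le K\le N$. The *deficiency* at depth $M$ of a sequence $F_0,\dots,F_N$ is the least $D\ge0$ such that
$$F_j\ge-DM\qquad\text{for all }0\le j<K-D .$$
It is at most $N$, and it measures lost rank and lost volume together. Let $\mathcal D_M$ be the deficiency of $(F_j(P_M))_j$. In this section and in appendices B and C, constants depend only on $d$ and the law of $w$.

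**Proposition 5 [Gluing].** *There is $C$ such that for $L\ge C$, $N\ge N_0(L)$, $M\ge L$ and $0<\theta\le1$,*
$$\mathbb E\,e^{\theta\mathcal D_M}\le M^C\exp\big(C\theta NL^{-1/7}+N^{0.9}\big)\,\sup\mathbb E'e^{\theta\mathcal D_m}.$$
*The supremum is over $L\le m\le2L$ and over all ensembles $\mathbb E'$ in $\mathcal C(CL^{-1/7})$.*

Lemma 4 will only allow a small $\theta$ depending on $L$. It is therefore essential that the error linear in $N$ is proportional to $\theta$.

### 4.1. The effect of one edge

**Lemma 6.** *Let $P,A,B$ be real $N\times N$ matrices, and let $j,\Delta\ge1$ satisfy $j+2\Delta\le N$. There are sets $S,S'$ of $\Delta$ indices such that, for $i\in S$, $k\in S'$ and $\xi\ne0$,*
$$\max\{F_j(P),\,F_j(P+\xi Ae_ie_k^TB)\}\ge F_{j-1}(P)+\log\Big(\sigma_{j+2\Delta}(A)\,\sigma_{j+2\Delta}(B)\,\frac{|\xi|\Delta}{6N}\Big).$$

*Proof.* We may assume that the right side is finite. Let $\Pi$ and $\Pi'$ project onto the orthogonal complements of the top $j$ left and right singular vectors of $P$.

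At least $\Delta$ columns of $\Pi A$ have norm at least $\sqrt{\Delta/N}\,\sigma_{j+2\Delta}(A)$. Otherwise, set these columns to zero. The resulting matrix has $\Delta$ singular values at least $\sigma_{j+2\Delta}(A)$, but its squared Hilbert–Schmidt norm is below $\Delta\sigma_{j+2\Delta}(A)^2$, which is impossible. This gives $S$, and $\Pi'B^T$ gives $S'$.

Put $x=\xi Ae_i$, $y=B^Te_k$ and $\rho=\|\Pi x\|\,\|\Pi'y\|$. Choose orthonormal bases which start with the top $j$ singular vectors and continue with the directions of $\Pi x$ and $\Pi'y$. The leading corner of $P$ is then $\operatorname{diag}(\sigma_1,\dots,\sigma_j,\tau)$ with $|\tau|\le\sigma_j$. Also $x_{j+1}y_{j+1}=\rho$.

For $a,a'\in\{j,j+1\}$, take the minor with rows $1,\dots,j-1,a$ and columns $1,\dots,j-1,a'$. Adding $xy^T$ changes it by $e^{F_{j-1}(P)}c_{aa'}$, where
$$c_{aa'}=x_ay_{a'}+P_{aa'}\Sigma,\qquad \Sigma=\sum_{l<j}x_ly_l/\sigma_l .$$
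Suppose that all four $|c_{aa'}|$ are below $\rho/3$. The two off-diagonal ones give $|x_jy_j|<\rho/9$. Then $|\sigma_j\Sigma|<4\rho/9$, so $|c_{j+1,j+1}|>5\rho/9$, a contradiction. Hence $P$ or $P+xy^T$ has a $j\times j$ minor of modulus at least $e^{F_{j-1}(P)}\rho/6$. ∎

### 4.2. Links in a window

Let $M>2L$. Call $M$ *short* if $M\le\exp(\log^3N)$, and *long* otherwise. In the short case we allow any ensemble of $\mathcal C(\alpha)$ with $\alpha\le1/2$. In the long case we use only the original ensemble. The parameters are:

| | $\epsilon$ | $\delta$ | $b$ | $Z$ |
|---|---|---|---|---|
| short | $\max(M^{-1/7},N^{-1/50})$ | $\epsilon$ | $2$ | $\exp(CN^{0.87})$ |
| long | $1/N$ | $N^{-8}$ | $N$ | $2$ |

In both cases $\epsilon$ is small, while $\epsilon N\ge1$ and $\epsilon M\ge1$.

Let $P^-$ and $P^+$ be the products of the first $m$ and the last $m$ factors. They overlap in a window $W$ of $2m-M$ factors. Appendices B and C choose $W$, some disjoint intervals in $W$ called *slots*, and $n$ disjoint sets of entries called *sites*. Each site lies in one slot.

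The law of each site dominates a measure $p_0\delta_0+p_1\pi$, where $p_1\le p_0$ and $\pi$ is a probability law. We may therefore label the sites independently. A site is *vacant* with probability $p_0$, and then its entries vanish. It carries a *link* with probability $p_1$, and then its entries have law $\pi$. Otherwise it is *blocked*. In the short case a link is a single edge.

Let $\omega$ be the set of links, and put $\lambda=np_1$. For $\omega'\subset\omega$, let $P_I(\omega')$ be the product obtained by making the other links vacant. Let $\mathbb P_u$ be the law in which each link is kept with probability $u\in[1-\delta,1]$ and is otherwise made vacant.

A non-empty set $I$ of new links at vacant sites is *destructive for $j$* if $F_j(P_M(\omega))>-\infty$ and
$$F_j(P_M(\omega\cup I'))\le F_j(P_M(\omega))-b|I'|\qquad\text{for all }I'\subset I .$$

The appendices verify the following properties, for some $0<\xi_0\le1$.

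**(L1)** Adding a link changes the product over its slot by a matrix $\xi e_ie_k^T$.

**(L2)** $|W|\le2\epsilon M$, $\ \delta\lambda\ge cN\epsilon^{-5}$, $\ b\lambda\le C\epsilon NM$, and $\log(6/(\epsilon\xi_0))\le C\epsilon M$.

**(L3)** With $\mathbb P_u$-probability at least $1-e^{-3N}$, the following holds for every slot with a vacant site and all sets $S,S'$ of at least $\epsilon N$ indices. A $\pi$-distributed link at a uniform vacant site of the slot has $i\in S$, $k\in S'$ and $|\xi|\ge\xi_0$ with probability at least $\epsilon^2/2$.

**(L4)** Let $\Theta\ge1$ be a constant and let $N$ be large. In every configuration with at most $4np_0$ vacant sites,
$$1+\sum_{j=1}^N\sum_{I\neq\emptyset}\Big(\frac{\Theta p_1}{p_0}\Big)^{|I|}\pi^{\otimes I}(\text{destructive for }j)\le Z,$$
where $I$ runs over sets of vacant sites.

**(L5)** In the short case $\mathbb P_u$ belongs to $\mathcal C(\alpha+\epsilon)$. In the long case $\mathbb E_uf\le4\mathbb E_1f$ whenever $1\le f\le e^N$.

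Put $C_0=2+\log_+(d\,\mathbb E|w|)$. Let $\mathcal T$ be the event on which:

- the conclusion of (L3) holds;
- $|\omega|\le2\lambda$, at least $np_0/2$ sites are vacant, and at most $4np_0$ sites are not blocked;
- for $I=[1,M]$ and $I=W$, all intervals $I'\subset I$, all $\omega'\subset\omega$ and all $j$,
$$F_j(P_{I'}(\omega'))\le C_0j|I|+4N. \tag{11}$$

Then $\mathbb P_u(\mathcal T^c)\le e^{-2N}$. The second item follows from Chernoff's bound, since $\lambda/N$ is large. For (11), the Cauchy–Binet formula bounds $e^{F_j(P_{I'}(\omega'))}$ by the total absolute weight, in the configuration $\omega$, of the families of $j$ vertex-disjoint paths across $I'$. This weight has mean at most $\binom Nj(d\,\mathbb E|w|)^{j|I'|}$. By Markov's inequality, (11) fails for a given $I$ with probability at most $|I|^2e^{-2|I|}2^Ne^{-4N}\le e^{-3N}$.

### 4.3. Removing cancellations

Adding a link can decrease $F_j$. We therefore introduce
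$$\tilde F_j(\omega)=\max_{\omega'\subset\omega}\big\{F_j(P_M(\omega'))+b|\omega'|\big\},$$
which is increasing in $\omega$. Its deficiency $\tilde{\mathcal D}$ at depth $M$ is decreasing in $\omega$.

Let $\omega_j$ be a maximiser, with $\omega_j=\omega$ if the maximum is $-\infty$. Let $\omega^\circ$ be one of the $\omega_j$ of least cardinality, and put $s=|\omega\setminus\omega^\circ|$.

If $s>0$, maximality shows that $\omega\setminus\omega^\circ$ is destructive, for some $j$, in the configuration $\omega^\circ$. Under $\mathbb P_u$, the odds of a link against a vacancy are at most $p_1/p_0$. Summing over $\omega\setminus\omega^\circ$ for given $\omega^\circ$ and using (L4), we obtain, for every $f\ge0$,
$$\mathbb E_u\big[\Theta^sf(\omega^\circ);\mathcal T\big]\le Z\,\mathbb E_uf(\omega). \tag{12}$$

Let $\mathcal D^\pm$ be the deficiencies of $P^\pm$ at depth $m$. On $\mathcal T$ we have
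$$\mathcal D_M(\omega)\le\tilde{\mathcal D}(\omega^\circ)+C_0s+C\epsilon N,\qquad \mathcal D^\pm(\omega)\le\mathcal D^\pm(\omega^\circ)+2C_0s+C\epsilon N. \tag{13}$$
Indeed, by (L1), $P_M(\omega)$ and $P_M(\omega_{j+s})$ differ by rank at most $s$. So (5) and (11) give
$$F_j(P_M(\omega))\ge\tilde F_{j+s}(\omega)-2b\lambda-C_0sM-4N.$$
The first inequality follows from (L2) and $\tilde{\mathcal D}(\omega)\le\tilde{\mathcal D}(\omega^\circ)$. For the second, apply (5) and (11) to $P^\pm(\omega)$ and $P^\pm(\omega^\circ)$, and use $M\le2m$.

### 4.4. A differential inequality

Put $D_0=\max(\mathcal D^-,\mathcal D^+)$ and $\mathcal E=D_0+C_1(s+\epsilon N)$, for a large constant $C_1$. Fix $D\in[0,N]$. With another large constant $C_2$, let
$$\chi_j=\min\{C_2NM,\ (\tilde F_j+DM)_+\},\qquad \Xi=\mathbf 1\{\tilde{\mathcal D}>D\}\exp\Big(-\frac{\theta\epsilon}{C_2NM}\sum_{j=1}^N\chi_j\Big).$$
Then $\Xi$ is decreasing in $\omega$, and $e^{-\theta\epsilon N}\mathbf 1\{\tilde{\mathcal D}>D\}\le\Xi\le1$.

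**Claim.** *On $\mathcal T\cap\{\mathcal E\le D\}$, adding a random link in a given slot, as in (L3), decreases $\Xi$ on average by at least $\theta\epsilon^4\,\Xi/(4C_2)$.*

*Proof.* We may assume $\tilde{\mathcal D}>D$. Let $j_1$ be the first index with $\tilde F_{j_1}<-DM$. Then $1\le j_1<K-D$. Put $\Delta=\lceil\epsilon N\rceil$ and $q=2\Delta+s$. For $C_1\ge4$ we have $j_1+q<K-D_0$.

Let $A$ and $B$ be the products to the left and right of the slot, in the configuration $\omega$. Define
$$a_j=\log\big(\sigma_{j+q}(A)\,\sigma_{j+q}(B)\,\epsilon\xi_0/6\big).$$
The matrix $P^-$ is $A$ times a product over an interval of $W$. By (4), (11) and (L2),
$$F_{j_1+q}(A)\ge-D_0m-C\epsilon NM,\qquad F_q(A)\le C_0qM+4N.$$
The same holds for $B$. Since $2m\le(1+2\epsilon)M$ and $D_0\le N$, a large $C_1$ gives
$$\sum_{j=1}^{j_1}a_j\ge-M\big(D_0+C(s+\epsilon N)\big)\ge-DM+\epsilon NM. \tag{14}$$

Fix $1\le j\le j_1$, and apply Lemma 6 in the configuration $\omega_{j-1}$. Its left and right products differ from $A$ and $B$ by rank at most $s$. If $e$ is the new link, both $\omega_{j-1}$ and $\omega_{j-1}\cup e$ compete in the maximum defining $\tilde F_j(\omega\cup e)$. By (L3), on an event $E_j$ of probability at least $\epsilon^2/2$,
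$$\tilde F_j(\omega\cup e)\ge\tilde F_{j-1}(\omega)+a_j .$$

By (11) and (L2) we can fix $C_2$ so that $\tilde F_{j-1}+(a_j)_++DM\le C_2NM$. Then $\chi_{j-1}=\tilde F_{j-1}+DM$, and on $E_j$ the quantity $\chi_j$ increases by at least $\chi_{j-1}+a_j-\chi_j$.

These lower bounds telescope. Since $\chi_0\ge DM$ and $\chi_{j_1}=0$, (14) shows that their sum is at least $\epsilon NM$. Choose $h_j\ge0$, each at most the positive part of the corresponding bound, with $\sum h_j=\epsilon NM$. No $\chi_j$ ever decreases, so
$$\Xi(\omega\cup e)\le e^{-x}\,\Xi(\omega),\qquad x=\frac{\theta\epsilon}{C_2NM}\sum_jh_j\mathbf 1_{E_j}.$$
Here $0\le x\le1$, and $x$ has mean at least $\theta\epsilon^4/(2C_2)$. The claim follows from $1-e^{-x}\ge x/2$. ∎

Russo's formula reads
$$\frac{d}{du}\mathbb E_u\Xi=\frac{p_1}{p_0+(1-u)p_1}\,\mathbb E_u\sum_{\text{vacant sites}}\int\big(\Xi(\omega\cup e)-\Xi(\omega)\big)\,\pi(de).$$
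All terms are non-positive, and on $\mathcal T$ there are at least $np_0/2$ vacant sites. With $\beta=\theta\epsilon^4\lambda/(16C_2)$, the claim gives
$$\frac{d}{du}\mathbb E_u\Xi\le-\beta\Big(\mathbb E_u\Xi-\mathbb P_u(\mathcal E>D,\ \mathcal T)-e^{-2N}\Big).$$
By (L2), $\beta\delta\ge2\theta N$ for small $\epsilon$. Integrating over $u\in[1-\delta,1]$, we find
$$\mathbb P_1(\tilde{\mathcal D}>D)\le e^{\theta\epsilon N}\Big(2e^{-2\theta N}+\int_{1-\delta}^1\beta e^{-\beta(1-u)}\,\mathbb P_u(\mathcal E>D,\ \mathcal T)\,du\Big).$$
Multiply by $\theta e^{\theta D}$ and integrate over $D\in[0,N]$. This yields
$$\mathbb E_1e^{\theta\tilde{\mathcal D}}\le1+e^{\theta\epsilon N}\Big(2+\sup_u\mathbb E_u\big[e^{\theta\mathcal E};\mathcal T\big]\Big). \tag{15}$$

### 4.5. Proof of Proposition 5

Take $\Theta=e^{C_1+2C_0}$. By (12) and (13),
$$\mathbb E_1e^{\theta\mathcal D_M}\le1+Ze^{C\theta\epsilon N}\,\mathbb E_1e^{\theta\tilde{\mathcal D}},\qquad \mathbb E_u\big[e^{\theta\mathcal E};\mathcal T\big]\le Ze^{C\theta\epsilon N}\,\mathbb E_u\big(e^{\theta\mathcal D^-}+e^{\theta\mathcal D^+}\big).$$
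Together with (15), this gives
$$\mathbb E_1e^{\theta\mathcal D_M}\le CZ^2e^{C\theta\epsilon N}\,\sup_u\,\max_\pm\,\mathbb E_ue^{\theta\mathcal D^\pm}. \tag{16}$$

The new depth satisfies $M/2<m\le2M/3$. We iterate (16), using (L5), until the depth lies in $[L,2L]$.

There are at most $3\log M$ long steps. Each costs a constant factor and leaves the ensemble unchanged. There are at most $3\log^3N$ short steps, and their factors $CZ^2$ multiply to at most $e^{N^{0.9}}$. For $N\ge N_0(L)$, their values of $\epsilon$ sum to at most $CL^{-1/7}$. This sum also bounds the accumulated thinning, which stays below $1/2$ for large $L$. ∎

## 5. Exact results for general $M$

### 5.1. The limit law

Let $d>1$, and fix $\gamma$ and $\varepsilon>0$. We show that there are $L$ and $c>0$ such that, with probability at least $1-e^{-cN}$,
$$|\psi_M(\gamma)-\varphi(\gamma)|\le\varepsilon\qquad\text{for all }L\le M\le e^{cN}.$$
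By (6) and (9), this bound at finitely many $\gamma$ implies the first inequality in (a).

For the upper bound, cut $[1,M]$ into blocks with lengths in $[L,2L]$. By (4), $\psi_M$ is at most a weighted average of the values of $\psi$ on the blocks. Apply Lemma 4, with a union bound over all such blocks in $[1,e^{cN}]$.

For the lower bound, let $0<x<\kappa$. The convex function $\varphi(\gamma)+x\gamma$ tends to $+\infty$ in both directions. Let $f(x)$ be its minimum. By duality, $\varphi(\gamma)=\sup_{0<x<\kappa}(f(x)-x\gamma)$. It is thus enough to bound $\psi_M(\gamma)$ below by $f(x)-x\gamma$, up to an arbitrarily small error, for each fixed $x$. After multiplying $w$ by a constant, which shifts $\gamma$, we may assume $f(x)=0$.

Take $K=\lfloor xN\rfloor$ and $\varepsilon<x/5$. By concavity, $F_K(P_m)/(Nm)$ is the infimum over $\gamma$ of the function (6) at depth $m$ plus $K\gamma/N$. This sum is convex and 1-Lipschitz. If it is close to $\varphi(\gamma)+x\gamma$ on a sufficiently wide and fine finite grid, its infimum is at least $-\varepsilon$. Concavity then gives $F_j(P_m)\ge-\varepsilon Nm$ for all $j\le K$.

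Lemma 4 therefore provides $\alpha>0$ such that, for every large $L$, there is $\theta\in(0,1]$ with
$$\mathbb P'(\mathcal D_m>\varepsilon N)\le e^{-\theta N}$$
for large $N$, all $m\in[L,2L]$ and all ensembles in $\mathcal C(\alpha)$. Since $\mathcal D_m\le N$, we get $\mathbb E'e^{\theta\mathcal D_m}\le2e^{\theta\varepsilon N}$.

Choose $L$ with $CL^{-1/7}\le\min(\alpha,\varepsilon)$. Proposition 5 and Markov's inequality give
$$\mathbb P(\mathcal D_M>4\varepsilon N)\le2M^C\exp\big(-2\theta\varepsilon N+N^{0.9}\big).$$
For small $c$, the sum of these bounds over $M\le e^{cN}$ is at most $e^{-cN}$. When $\mathcal D_M\le4\varepsilon N$, take $j=\lfloor(x-5\varepsilon)N\rfloor$ in (6). This gives $\psi_M(\gamma)\ge-x\gamma-6\varepsilon(1+|\gamma|)$, as required.

### 5.2. The weight of the Dirac delta

Let $d>0$. Let $R_m$ be the rank of $P_m$ when the non-zero entries are replaced by indeterminates. By the Cauchy–Binet formula, $R_m$ is the largest number of vertex-disjoint paths from layer $0$ to layer $m$. It bounds $\operatorname{rank}P_M$ for all $M\ge m$. For fixed $m$ it is exponentially concentrated, by bounded differences.

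Put $\rho_m(d)=\limsup_N\mathbb ER_m/N$. This is non-increasing in $m$ and non-decreasing in $d$. We claim that
$$\kappa=\lim_m\rho_m(d). \tag{17}$$
The portmanteau theorem gives $\nu_m(\{0\})\ge1-\rho_m$, and then $\kappa\le\lim\rho_m$. Conversely, give the entries uniform phases, and erase every edge outside a largest family of disjoint paths. Subharmonicity gives, for $\gamma<0$,
$$\varphi_m(\gamma)\ge|\gamma|\rho_m-d\,\mathbb E\big|\log|w|\big| .$$
Now (9) proves (17). In particular, $\kappa$ depends only on $d$.

If $d\le1$, then $\rho_m$ is at most the probability that a Poisson$(d)$ tree reaches generation $m$, which tends to zero. So $\nu=\delta_0$, and (a) follows from $\operatorname{rank}P_M\le R_L$.

If $d>1$, the same inequality gives the upper bound on the rank in (a). The lower bound follows from section 5.1, since $\operatorname{rank}P_M\ge N\nu_{N,M}((r,\infty))$ for every $r>0$. This completes (a).

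It remains to see that $\kappa>0$ for $d>1$. We may take $w=1$. The fact is then contained in [14], and we give a short form of the argument there. Suppose $\nu=\delta_0$ and take $r^2=1/2$. By (3), $U$ and $V$ tend to zero in probability as $\eta\to0$. Hence $y=\mathbb E\min(g,1)$ is positive and tends to zero.

On $\{U\le1/2\}$ we have $g\ge\min(V,1)$. Also
$$\mathbb E\min(V,1)\ge1-\mathbb E\prod_{i\le k}\big(1-\min(g_i,1)\big)=1-e^{-dy}.$$
Thus $y\ge\mathbb P(U\le1/2)(1-e^{-dy})$. Dividing by $y$ and letting $\eta\to0$ gives $d\le1$.

### 5.3. Exponential depth

Let $d>1$. We first obtain a rate in (17).

Put $M=\lceil3m/2\rceil$, and work with indeterminate entries. Let $R^\pm$ be the ranks of the first and last $m$ factors. For at least $m/2$ values of $t$, we can write $P_M=AX_tB$ with at most $m$ factors in each of $A$ and $B$. At least $R^--R_M$ columns $i$ of $A$ lie outside the column space of $P_M$. At least $R^+-R_M$ rows $k$ of $B$ lie outside its row space.

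For each such pair, adding $e_ie_k^T$ to $X_t$ raises the rank. So the edge $(i,k)$ is absent, and inserting it raises $R_M$. Write $f_m=\mathbb ER_m/N$. Russo's formula and concentration give
$$\partial_df_M\ge\frac m2(f_m-f_M)^2-o(1)\qquad(N\to\infty).$$
Since $0\le f_M\le1$, some degree in $[d,d+m^{-1/3}]$ has $f_m-f_M\le2m^{-1/3}$. Therefore $\rho_m(d)\le\rho_M(d+m^{-1/3})+2m^{-1/3}$. Iterating, and using (17) and Lemma 3, we obtain
$$\rho_m(d)\le\kappa(d+Cm^{-1/3})+Cm^{-1/3}\le\kappa(d)+C'm^{-1/3}.$$

Take $m$ large and $\varepsilon=2C'm^{-1/3}<\kappa$. By Menger's theorem, with probability at least $1/2$, some set of at most $(\kappa+\varepsilon)N$ vertices meets all paths from layer $0$ to layer $m$. On that event, removing a suitable set of $q=\lceil2\varepsilon N\rceil$ vertices leaves at most $(\kappa-\varepsilon)N$ disjoint paths.

By the pigeonhole principle, some fixed set $S$ of $q$ vertices has this effect with probability at least $\frac12\binom{(m+1)N}{q}^{-1}$. This event is independent of the edges meeting $S$, and those edges are all absent with probability at least $e^{-3dq}$. Hence
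$$\mathbb P\big(R_m\le(\kappa-\varepsilon)N\big)\ge\exp\big(-CNm^{-1/3}\log m\big).$$
Given $s>0$, fix $m$ so that the right side exceeds $e^{-sN/2}$. With probability tending to one, one of the first $\lfloor e^{sN}/m\rfloor$ disjoint blocks of $m$ factors has rank at most $(\kappa-\varepsilon)N$. This proves (c), and Theorem 1 follows. ∎

## 6. Summary and future work

For square diluted factors satisfying (1), with mean degree $d>1$, one cavity equation gives the Lyapunov spectrum at every diverging subexponential depth. Although each factor has a kernel of linear dimension, the product keeps rank $(\kappa(d)+o(1))N$ throughout this range. At exponential depth, rare bottlenecks enlarge the Dirac delta.

Several questions remain open. We have not determined the law at depth $e^{sN}$; a natural guess is that it arises from $\nu$ by moving its lowest non-zero part to zero. Our convergence is on the scale of $M$-th roots, and says nothing about local statistics. Finally, factors with prescribed degrees, such as the random regular graphs proposed in [9], would need a substitute for sprinkling.

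## Appendix A. Derivation of uniqueness and of the Lipschitz bound

**Uniqueness in (2).** The right side of (2) decreases in $U$ and increases in $V$. Iterate it on the Poisson tree, starting from the bounds $0$ and $1/\eta$. The bounds converge to variables $g_-\le g_+$ which enclose every solution, and
$$g_\pm=\frac{V_\pm}{U_\mp V_\pm+r^2}.$$
The pairs $(U_-,U_+)$ and $(V_-,V_+)$ are independent and have the same law. Hence $\mathbb E\,g_+U_-=\mathbb E\,g_-U_+$. The Poisson size-bias formula gives
$$\mathbb E\,g_\pm U_\mp=\eta\,\mathbb Eg_\pm+d\,\mathbb E\frac{w^2g_\pm g'_\mp}{1+w^2g_\pm g'_\mp}.$$
The last term is the same for both signs. So $\mathbb Eg_+=\mathbb Eg_-$, and the solution is unique.

**Proof of Lemma 3.** Let $\eta<1$ and $\Lambda=1+|\log r|$. All constants below are uniform in $\eta$, in $r$, and in $d$ within a compact subinterval of $(1,\infty)$. By Lemma 2 and (10), it suffices to prove, for almost every $d$, that
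$$\mathbb E\log(1+w^2gg')\le C\Lambda. \tag{A.1}$$

Build $X_1$ one vertex at a time, as in [18]. The vertex ratio of section 3 gives $2d\,\mathcal L_\eta=\int_0^d\mathbb E_{d'}\log(UV+r^2)\,dd'$. Differentiating and using (10), we get, for almost every $d$,
$$\mathbb E\log(UV+r^2)-d\,\mathbb E\log(1+w^2gg')=2\mathcal L_\eta\le\log(1+r^2+d\,\mathbb Ew^2). \tag{A.2}$$
The inequality is Jensen's.

Put $x(t)=\mathbb P(\log V>t)$ and $y(t)=x(-t)$. Let $g^*=\min(V,1/U)$. Since $1/g=U+r^2/V$, we have $|\log g-\log g^*|\le C\Lambda$. Also $\mathbb P(\log g^*>t)=x(1-y)$ for almost every $t$.

For independent $\zeta,\zeta'$ one has $\mathbb E(\zeta+\zeta')_+=\int\mathbb P(\zeta>t)\,\mathbb P(\zeta'>-t)\,dt$. With (1), this gives
$$\mathbb E\log(UV+r^2)=\int xy\,dt+O(\Lambda),\qquad \mathbb E\log(1+w^2gg')=\int xy(1-x)(1-y)\,dt+O(\Lambda). \tag{A.3}$$
Let $T=\log(1/\eta)$. Since $V\ge\eta$, the product $(1-x)(1-y)$ vanishes for $|t|>T$. So (A.2) yields
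$$\int_{-T}^Txy\,\big[1-d(1-x)(1-y)\big]\,dt\le C\Lambda. \tag{A.4}$$

Next compare $V$ with $V^*=\max(\eta,g_1^*,\dots,g_k^*)$. By (1), $\mathbb E|\log V-\log V^*|\le C\Lambda$. This bounds the $L^1$ distance between the distribution functions of the two logarithms. For almost every $t>-T$ we have $\mathbb P(\log V^*>t)=1-e^{-dx(1-y)}$. Define the continuous function
$$\varrho(x,y)=\Big|1-\frac{1-e^{-dx(1-y)}}x\Big|,\qquad\varrho(0,y)=|1-d(1-y)| .$$
The comparison, used at $t$ and at $-t$, gives
$$\int_{-T}^T\big[x\varrho(x,y)+y\varrho(y,x)\big]\,dt\le C\Lambda. \tag{A.5}$$

Suppose that $(x,y)\in[0,1]^2$ satisfies $\varrho(x,y)=\varrho(y,x)=0$. Since $d\ne1$, one coordinate is positive, say $x$. Then $1-x=e^{-dx(1-y)}$, and so
$$d(1-x)(1-y)=-\frac{(1-x)\log(1-x)}x<1 .$$
By compactness there are constants $C',C''$ such that, on all of $[0,1]^2$,
$$1\le C'\big[1-d(1-x)(1-y)\big]+C''\big[\varrho(x,y)+\varrho(y,x)\big].$$
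Multiply by $xy$ and integrate. By (A.4) and (A.5), $\int_{-T}^Txy\,dt\le C\Lambda$. Now (A.3) gives (A.1). ∎

## Appendix B. Case $M\le\exp(\log^3N)$

Let $|W|$ be whichever of $\lceil\epsilon^{-6}\rceil$ and $\lceil\epsilon^{-6}\rceil+1$ has the parity of $M$. Each factor in $W$ is a slot, and each of its entries is a site. Let $\pi$ be the law of $w$ conditioned on $\mathcal J$, and put
$$p_0=1-\frac dN,\qquad p_1=\frac{d}{2N}\,\mathbb P(w\in\mathcal J),\qquad\xi_0=\min(1,w_0).$$
Then $\lambda\asymp N\epsilon^{-6}$ and $\epsilon^{-6}\le\epsilon M$. Properties (L1), (L2) and (L5) are immediate.

The number of non-vacant sites in a slot is binomial with mean at most $dN$. Since $\epsilon^2N^2\ge N^{1.96}$, with probability at least $1-e^{-3N}$ this number is below $\epsilon^2N^2/2$ in every slot. This gives (L3).

For (L4), fix $j$ with $F_j(P_M)>-\infty$. Choose $N\times j$ isometries $O,O'$ with $|\det O^TP_MO'|=e^{F_j(P_M)}$. For a slot with left and right products $A$ and $B$, put
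$$G=BO'\,(O^TP_MO')^{-1}O^TA .$$
If a matrix $Q$ is added to the product over the slot, then
$$e^{F_j(P_M+AQB)-F_j(P_M)}\ge|\det(1+QG)| . \tag{B.1}$$

A link $\xi e_ie_k^T$ in a destructive set thus satisfies $|1+\xi G_{ki}|\le e^{-2}$. Its position therefore lies in
$$\Gamma=\{(i,k):|G_{ki}|\ge1/(2w_0)\}.$$
Two such links in the same slot also satisfy
$$\big|(1+\xi G_{ki})(1+\xi'G_{k'i'})-\xi\xi'G_{ki'}G_{k'i}\big|\le e^{-4},$$
so $|\xi\xi'G_{ki'}G_{k'i}|\le2e^{-4}<1/4$. Say that $(i,k),(i',k')\in\Gamma$ *conflict* if $(i,k')$ and $(i',k)$ also lie in $\Gamma$. We have shown that no two distinct positions of a destructive set conflict.

We count conflict-free sets by the method of Kleitman and Winston [19]. Let $\Gamma'\subset\Gamma$ have $v\ge N^{5/3}$ elements, and let $Y$ be its indicator matrix. Then $\Gamma'$ contains at least $\operatorname{tr}(YY^T)^2\ge(v/N)^4$ ordered conflicting pairs. So some position conflicts with at least $vN^{-2/3}$ positions of $\Gamma'$, itself included.

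Put $z=\Theta p_1/p_0=O(1/N)$. Let $\mathcal Z(v)$ be the maximum, over $\Gamma'\subset\Gamma$ with $|\Gamma'|\le v$, of the sum of $z^{|I|}$ over conflict-free $I\subset\Gamma'$. Remove highly conflicting positions one at a time until at most $N^{5/3}$ remain. Classifying $I$ by the first removed position that it contains, we get
$$\mathcal Z(v)\le\mathcal Z(N^{5/3})+zN^2\,\mathcal Z\big((1-N^{-2/3})v\big).$$
Hence, for large $N$,
$$\mathcal Z(N^2)\le(1+zN^2)^{N^{2/3}\log N}(1+z)^{N^{5/3}}\le e^{N^{3/4}} .$$
There are at most $2N^{0.12}$ slots. Multiplying over the slots and summing over $j$ gives (L4).

## Appendix C. Case $M>\exp(\log^3N)$

Here only a constant factor may be lost at each step. The window is now long enough to contain many copies of a small subgraph which acts as one edge with a nearly continuous weight.

Let $h=\lceil16\log_2N\rceil$. A slot consists of $h+3$ consecutive factors, with layers numbered $0,\dots,h+3$. Reserve the vertices $1,2,3,4$ in each interior layer. The slot has one site, which consists of all entries meeting a reserved vertex.

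Write $(t,v)$ for vertex $v$ of layer $t$. Under $\pi$ the site contains exactly the following edges:

- an entrance $(0,i)\to(1,1)$ and an exit $(h+2,2)\to(h+3,k)$, with $i,k$ independent and uniform;
- a path $(t,1)\to(t+1,1)$, for $1\le t\le h+1$;
- all edges $(t,v)\to(t+1,v')$ with $v,v'\in\{2,3,4\}$ and $1\le t\le h+1$;
- for each $1\le t\le h$, independently with probability $1/2$, a rung $(t,1)\to(t+1,2)$.

The weights are independent copies of $w$ conditioned on $\mathcal J$. We sample them for absent rungs as well.

Let $p_0$ be the probability that the site is empty. Each of the patterns above has at most $12h$ edges. In the original ensemble it occurs, with weights in $\mathcal J$, with probability at least $(c/N)^{12h}e^{-Ch}$. We may therefore take $p_1=N^{-13h}\le p_0$.

Use $n=N^{13h+14}$ consecutive slots, and add one factor to $W$ if parity requires it. Then $\lambda=N^{14}$ and $|W|\le\exp(C\log^2N)$.

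Every path through the link uses exactly one rung. So (L1) holds with $\xi=\sum c_t$, the sum being over the rungs present. Here $c_t$ is the total weight of the paths through rung $t$.

Let $\beta_t(v)$ be the total absolute weight of the paths from $(t,v)$ to the exit. For $t\le h+1$, the three numbers $\beta_t(2),\beta_t(3),\beta_t(4)$ agree within a factor $1.1$. Hence $\beta_t(2)\ge3w_0\beta_{t+1}(2)/1.1$ for $t\le h$. All paths have the same sign, so
$$|c_t|\ge\frac{3}{1.1^3}\,|c_{t+1}|\ge2|c_{t+1}|\qquad(t<h).$$
Given the weights, the $2^h$ values of $\xi$ are therefore separated by at least $|c_h|\ge\xi_0:=\min(1,w_0)^{h+3}$. One of them is zero, and all are bounded by $\xi_1=(5w_0)^{h+3}$. Properties (L2) and (L3) follow.

Inequality (B.1) holds here too. A link in a destructive set thus satisfies $|1+\xi G_{ki}|\le e^{-N}$, which forces $|G_{ki}|\ge1/(2\xi_1)$. Two such values of $\xi$ would differ by at most $4\xi_1e^{-N}<\xi_0$. So, given $i$, $k$ and the weights, at most one choice of rungs qualifies. It has probability $2^{-h}\le N^{-16}$. The left side of (L4) is therefore at most
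$$1+N\Big[\Big(1+\frac{\Theta p_1}{p_0N^{16}}\Big)^{4np_0}-1\Big]\le1+N\big(e^{4\Theta/N^2}-1\big)\le2 .$$

Finally we check (L5). Let $n_0$ be the number of vacant sites. Then
$$\frac{d\mathbb P_u}{d\mathbb P_1}=u^{|\omega|}\Big(1+\frac{(1-u)p_1}{p_0}\Big)^{n_0}\le\exp\Big((1-u)\Big(\frac{n_0p_1}{p_0}-|\omega|\Big)\Big).$$
Under $\mathbb P_u$, the variable $n_0p_1/p_0-|\omega|$ is a sum of independent terms bounded by one. Its mean is at most $2\delta\lambda=2N^6$, and its variance is at most $3N^{14}$. By Bernstein's inequality, it exceeds $N^8=1/\delta$ with probability at most $e^{-cN^2}$. For $1\le f\le e^N$ we conclude that $\mathbb E_uf\le e\,\mathbb E_1f+1\le4\,\mathbb E_1f$. ∎
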